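\documentclass[leqno,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}

\title{Square integrable solutions of multivalued backward stochastic equations -- a necessary and sufficient condition on the operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the maximal monotone operators $A$ on a separable Hilbert space for which the backward stochastic differential equation driven by $A$, in a Wiener filtration, has a square integrable solution for every Lipschitz generator with square integrable free term and every terminal value in the domain of the $L^{2}$ realization of $A$. They are the operators that differ from a subdifferential by a term of relative bound less than one. An equivalent condition is a relaxed cyclic monotonicity, in which doubly stochastic matrices replace permutations. For every $n\geq2$ we give a maximal monotone, $n$-cyclically monotone operator in the plane for which the equation without generator has no square integrable solution, although the terminal value takes only two values, both in the domain. This answers negatively a question of R\u{a}\c{s}canu and Rotenstein on the zeros of a Fitzpatrick functional.
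\end{abstract}

\section{Preliminaries. Notations}

The existence theory of multivalued backward stochastic differential equations relies on a convex potential. We show that, for square integrable solutions, such a potential is also necessary. The equation under study is
\begin{equation}
\left\{
\begin{array}{l}
-dY_{t}+A(Y_{t})\,dt\ni F(t,Y_{t},Z_{t})\,dt-Z_{t}\,dB_{t},\quad t\in[0,T],\smallskip\\
Y_{T}=\xi,
\end{array}
\right.  \label{bsde}
\end{equation}
where $A$ is a maximal monotone operator on a real separable Hilbert space $\HH$ and the filtration is generated by the Wiener process $B$. As in R\u{a}\c{s}canu \& Rotenstein \cite{RR}, a solution must come with a selection $H_{t}\in A(Y_{t})$ such that $\E\int_{0}^{T}|H_{t}|^{2}dt<\infty$.

When $A$ is the subdifferential of a proper convex l.s.c.\ function $\varphi$ and $\E\varphi(\xi)<\infty$, existence was proved by Pardoux \& R\u{a}\c{s}canu \cite{PR98,PR99}. Their theorem is the stochastic counterpart of the maximal $L^{2}$-regularity theorem of Br\'{e}zis \cite{B} (see also Arendt \& Hauer \cite{AH}). Maticiuc \& R\u{a}\c{s}canu \cite{MR15,MR21} treated random time intervals and weaker notions of solution, again for subdifferentials. N'zi \& Ouknine \cite{NO} considered maximal monotone operators in finite dimension, under additional hypotheses.

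The case of a general operator is the open problem that motivates \cite{RR}. For $F=0$, the solutions are identified there with the zeros of a nonnegative convex functional built from the Fitzpatrick function \cite{F}, and it is left open whether this functional always has a zero. (For forward equations with coercive operators, existence by minimization was later obtained by Boroushaki \& Ghoussoub \cite{BG}.) Some restriction on $\xi$ is needed, since there is no solution if $A$ is linear and self-adjoint and $\xi$ is a constant outside $Dom(A^{1/2})$. We therefore consider \emph{regular} terminal values: those $\xi\in L^{2}$ for which $A(\xi)$ has a selection in $L^{2}$.

We prove the following results.

\begin{itemize}
\item \textit{Characterization} (Theorem \ref{main}). Eq.(\ref{bsde}) is solvable for every regular $\xi$ and every Lipschitz $F$ with square integrable free term if and only if there are a proper convex l.s.c.\ function $\varphi$ and constants $0\leq k<1$, $c\geq0$ such that
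\begin{equation}
\operatorname{dist}\big(a,\partial\varphi(y)\big)\leq k|a|+c(1+|y|),\quad\forall\,(y,a)\in A. \label{intro}
\end{equation}
This can be tested on finite subsets of the graph, without knowing $\varphi$. If it fails, then for each constant $\xi\in Dom(A)$ the square integrable sources $F=f_{t}$ that admit a solution form a set of first category.

\item \textit{Exact constant} (Theorem \ref{sharp}). If $0\in A(0)$, then (\ref{intro}) holds with $c=0$ if and only if the equation with $\xi=0$, $F=f_{t}$ is solvable on every interval with $\Vert H\Vert\leq(1-k^{2})^{-1/2}\Vert f\Vert$.

\item \textit{Nonexistence} (Theorems \ref{counter} and \ref{vi}). Existence can fail for $F=0$ and a regular $\xi$, with an operator on $\R^{2}$ that is $n$-cyclically monotone for a prescribed $n$ and whose deterministic equation has maximal $L^{2}$-regularity. In infinite dimension it can fail even if $H$ is only required to be pathwise integrable. Condition (\ref{intro}) also fails for some variational inequalities with a nonsymmetric coercive form.
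\end{itemize}

The sufficiency of (\ref{intro}) is proved by the penalization method of \cite{PR98,PR99}, together with a comparison of two Yosida approximations. The main point is the necessity, for which we know of no earlier result. We show that solutions of (\ref{bsde}) can imitate any stationary Markov chain on a finite part of the graph of $A$. This gives a family of finite inequalities, from which the minimax theorem produces $\varphi$. The argument uses the source term: for $F=0$ alone, (\ref{intro}) is sufficient but not necessary (Remark \ref{examples}).

The rest of this section fixes the notation. Section 2 contains the characterization and its application to sums of $A$ with Markov generators. Section 3 is devoted to the counterexamples.

\subsection{On maximal monotone operators}

We identify $A$ with its graph. The following facts can be found in Br\'{e}zis \cite{B}. The graph of $A$ is sequentially closed for the strong$\times$weak topology. For $\varepsilon>0$ the resolvent $J_{\varepsilon}=(I+\varepsilon A)^{-1}$ is $1$-Lipschitz, the Yosida approximation $A_{\varepsilon}=(I-J_{\varepsilon})/\varepsilon$ is monotone and $1/\varepsilon$-Lipschitz, and $A_{\varepsilon}y\in A(J_{\varepsilon}y)$. A point $y$ belongs to $Dom(A)$ if and only if $A_{\varepsilon}y$ stays bounded as $\varepsilon\to0$. If $\mu$ is a finite measure, the \emph{realization}
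\[
\mathcal{A}=\{(u,u^{\ast})\in L^{2}(\mu;\HH)^{2}:u^{\ast}\in A(u)\ \ \mu\text{-a.e.}\}
\]
is maximal monotone on $L^{2}(\mu;\HH)$. For a proper convex l.s.c.\ function $\varphi$, the envelope
\[
\varphi_{\varepsilon}(y)=\inf_{z}\Big\{\frac{|y-z|^{2}}{2\varepsilon}+\varphi(z)\Big\}
\]
is convex and of class $C^{1}$, with $\nabla\varphi_{\varepsilon}=(\partial\varphi)_{\varepsilon}$.

A subset of $\HH\times\HH$ is \emph{$n$-cyclically monotone} if
\[
\sum_{i=1}^{n}\ip{a_{i}}{y_{i+1}-y_{i}}\leq0\qquad(y_{n+1}=y_{1})
\]
for all its points $(y_{1},a_{1}),\ldots,(y_{n},a_{n})$. By Rockafellar's theorem \cite{Ro}, a nonempty set that has this property for every $n$ is contained in the subdifferential of a proper convex l.s.c.\ function.

For an $n\times n$ matrix $M$ and $x\in\HH^{n}$ we write $(Mx)_{i}=\sum_{j}M_{ij}x_{j}$. A \emph{stationary pair} $(Q,\pi)$ consists of a matrix $Q$ with nonnegative off-diagonal entries and zero row sums, and a probability vector $\pi$ with $\pi Q=0$.

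\subsection{Stochastic framework}

Let $B$ be a cylindrical Wiener process on a real separable Hilbert space $\HH_{0}\neq\{0\}$ and let $\{\F_{t}\}_{t\geq0}$ be its augmented natural filtration. We fix a unit vector $e\in\HH_{0}$ and denote by $\beta=B(e)$ the corresponding real Brownian motion.

For $0\leq r<T$, $S^{2}[r,T]$ is the space of continuous adapted processes with $\E\sup_{t}|Y_{t}|^{2}<\infty$. Next, $\Lambda^{2}(r,T)$ is the Hilbert space of progressively measurable processes with
\[
\Vert X\Vert_{r,T}^{2}:=\E\int_{r}^{T}|X_{t}|^{2}dt<\infty,
\]
and $\dip{\cdot}{\cdot}$ is its scalar product. We write $\Vert\cdot\Vert$ for $\Vert\cdot\Vert_{0,T}$. Processes called $Z$ take values in the Hilbert--Schmidt operators from $\HH_{0}$ to $\HH$.

By martingale representation, for $\xi\in L^{2}(\F_{T};\HH)$ and $G\in\Lambda^{2}(r,T)$ there is a unique pair $(Y,Z)\in S^{2}[r,T]\times\Lambda^{2}(r,T)$ with
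\begin{equation}
Y_{t}+\int_{t}^{T}G_{s}\,ds=\xi-\int_{t}^{T}Z_{s}\,dB_{s},\quad t\in[r,T]. \label{lin}
\end{equation}
We call $G$ the \emph{drift} of $Y$. The map $(\xi,G)\mapsto(Y,Z)$ is linear and continuous. For two such pairs, It\^{o}'s formula gives the energy identity
\begin{equation}
\E\ip{Y_{t}}{Y_{t}^{\prime}}+\E\int_{t}^{T}\ip{Z_{s}}{Z_{s}^{\prime}}ds=\E\ip{\xi}{\xi^{\prime}}-\E\int_{t}^{T}\big[\ip{Y_{s}}{G_{s}^{\prime}}+\ip{G_{s}}{Y_{s}^{\prime}}\big]ds. \label{energy}
\end{equation}
The generator will satisfy
\[
(\mathbf{H}_{F}):\quad\left\{
\begin{array}{rl}
(i) & F(\cdot,y,z)\in\Lambda^{2}(0,T)\text{ for all }(y,z),\smallskip\\
(ii) & F\text{ is Lipschitz in }(y,z)\text{, uniformly in }(\omega,t).
\end{array}
\right.
\]
A generator $F=f_{t}$ that does not depend on $(y,z)$ is called a \emph{source}.

\begin{definition}
A solution of Eq.(\ref{bsde}) on $[r,T]$ is a triple $(Y,Z,H)\in S^{2}[r,T]\times\Lambda^{2}(r,T)\times\Lambda^{2}(r,T)$ such that (\ref{lin}) holds with $G=H-F(\cdot,Y,Z)$ and $H_{t}\in A(Y_{t})$, $d\mathbb{P}\otimes dt$-a.e. If no interval is mentioned, $r=0$. A terminal value $\xi\in L^{2}(\F_{T};\HH)$ is regular if $\xi^{\ast}\in A(\xi)$ a.s.\ for some $\xi^{\ast}\in L^{2}(\F_{T};\HH)$.
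\end{definition}

By (\ref{energy}) and monotonicity, two solutions with data $(\xi,f)$ and $(\xi^{\prime},f^{\prime})$ satisfy
\begin{equation}
\E|Y_{t}-Y_{t}^{\prime}|^{2}+\Vert Z-Z^{\prime}\Vert_{t,T}^{2}\leq\E|\xi-\xi^{\prime}|^{2}+2\E\int_{t}^{T}\ip{Y_{s}-Y_{s}^{\prime}}{f_{s}-f_{s}^{\prime}}ds. \label{stab}
\end{equation}
With Gronwall's lemma this gives uniqueness under $(\mathbf{H}_{F})$, for every $A$.

The link with \cite{RR} is the following. Let $\mathcal{A}$ be the realization of $A$ on $\Lambda^{2}(0,T)$ and let
\[
\mathcal{H}(Y,H)=\sup_{(U,U^{\ast})\in\mathcal{A}}\big\{\dip{U}{H}+\dip{Y}{U^{\ast}}-\dip{U}{U^{\ast}}\big\}
\]
be its Fitzpatrick function. Put $\hat{J}(H)=\mathcal{H}(Y,H)-\dip{Y}{H}$, where $Y$ has terminal value $\xi$ and drift $H-f$. By Fitzpatrick's theorem \cite{F}, $\hat{J}\geq0$ and its zeros are exactly the solutions. For $f=0$ this is the functional of \cite[Section 2.3]{RR}, with the terminal variable fixed at $\xi$. So our existence and nonexistence results for sources decide whether $\hat{J}$ has a zero.

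\section{A characterization of the solvable equations}

\subsection{Operators close to a subdifferential}

For $0\leq k<1$ and $c\geq0$ we consider three conditions on $A$.

\begin{itemize}
\item[$(\mathbf{S}_{k,c})$] There is a proper convex l.s.c.\ function $\varphi:\HH\to\,]-\infty,+\infty]$ such that, for every $(y,a)\in A$, some $p\in\partial\varphi(y)$ satisfies
\[
|p-a|\leq k|a|+c(1+|y|).
\]

\item[$(\mathbf{D}_{k,c})$] For every $n$, all $(y_{1},a_{1}),\ldots,(y_{n},a_{n})\in A$ and every doubly stochastic $n\times n$ matrix $P$,
\[
\sum_{i}\ip{a_{i}}{(Py)_{i}-y_{i}}\leq\sum_{i}\big[k|a_{i}|+c(1+|y_{i}|)\big]\,|(Py)_{i}-y_{i}|.
\]

\item[$(\mathbf{M}_{k,c})$] For every $n$, all $(y_{1},a_{1}),\ldots,(y_{n},a_{n})\in A$ and every stationary pair $(Q,\pi)$,
\[
(1-k^{2})\sum_{i}\pi_{i}|a_{i}|^{2}\leq\sum_{i}\pi_{i}\big[|a_{i}-(Qy)_{i}|^{2}+c^{2}(1+|y_{i}|)^{2}\big].
\]
\end{itemize}

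We say that $A$ satisfies $(\mathbf{S})$ if $(\mathbf{S}_{k,c})$ holds for some $k<1$ and some $c$. Relative bounds smaller than one are familiar from the Kato--Rellich theorem and from its nonlinear version by Crandall \& Pazy \cite{CP}. By Birkhoff's theorem, $(\mathbf{D}_{0,0})$ is cyclic monotonicity.

\begin{proposition}
\label{finite}$(\mathbf{M}_{k,c})\Longrightarrow(\mathbf{D}_{k,c})\Longleftrightarrow(\mathbf{S}_{k,c})$.
\end{proposition}

\begin{proof}
Write $R_{i}=k|a_{i}|+c(1+|y_{i}|)$ and $d_{i}=d_{i}(P)=(Py)_{i}-y_{i}$.

Assume $(\mathbf{M}_{k,c})$. Given $P$ and numbers $\theta_{i}>0$, put $Q_{ij}=(P_{ij}-\delta_{ij})/\theta_{i}$ and take $\pi_{i}$ proportional to $\theta_{i}$. This is a stationary pair, because $P$ is doubly stochastic, and $(Qy)_{i}=d_{i}/\theta_{i}$. Expanding the square in $(\mathbf{M}_{k,c})$ we find
\[
2\sum_{i}\ip{a_{i}}{d_{i}}\leq\sum_{i}\Big[\theta_{i}R_{i}^{2}+\frac{|d_{i}|^{2}}{\theta_{i}}\Big].
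\]
The infimum of the right side over the $\theta_{i}$ is $2\sum_{i}R_{i}|d_{i}|$, which gives $(\mathbf{D}_{k,c})$.

Assume $(\mathbf{S}_{k,c})$ and choose $p_{i}\in\partial\varphi(y_{i})$ with $|p_{i}-a_{i}|\leq R_{i}$. Then
\[
\sum_{i}\ip{p_{i}}{d_{i}}\leq\sum_{i,j}P_{ij}\big[\varphi(y_{j})-\varphi(y_{i})\big]=0,
\]
and $(\mathbf{D}_{k,c})$ follows.

Finally, assume $(\mathbf{D}_{k,c})$. Let $\Pi$ be the product, over all $(y,a)\in A$, of the closed balls with center $a$ and radius $k|a|+c(1+|y|)$. It is compact for the product of the weak topologies. For a finite set $\Gamma=\{(y_{i},a_{i}):i\leq n\}\subset A$, let $\Pi_{\Gamma}$ be the closed set of those $p\in\Pi$ whose coordinates $p_{i}=p(y_{i},a_{i})$ satisfy
\[
\sum_{i}\ip{p_{i}}{y_{\sigma(i)}-y_{i}}\leq0\quad\text{for every permutation }\sigma.
\]
The function $\sum_{i}\ip{p_{i}}{d_{i}(P)}$ is affine in $(p_{i})$ and in $P$, and it involves only the projections of the $p_{i}$ on the span of the $y_{j}$. By von Neumann's minimax theorem,
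\[
\min_{|p_{i}-a_{i}|\leq R_{i}}\ \max_{P}\sum_{i}\ip{p_{i}}{d_{i}(P)}=\max_{P}\sum_{i}\big[\ip{a_{i}}{d_{i}(P)}-R_{i}|d_{i}(P)|\big]\leq0.
\]
Hence $\Pi_{\Gamma}\neq\emptyset$. These sets decrease when $\Gamma$ increases, so they have a common point $p$. A cycle with repetitions splits into cycles without repetitions. Therefore $\{(y,p(y,a)):(y,a)\in A\}$ is $n$-cyclically monotone for every $n$, and Rockafellar's theorem gives $\varphi$.
\end{proof}

\begin{remark}
\label{norm}Let $(y_{0},a_{0})\in A$. Replacing $A$ by $A(\cdot+y_{0})-a_{0}$, $\xi$ by $\xi-y_{0}$ and $F$ by $F(t,\cdot+y_{0},\cdot)-a_{0}$ gives an equivalent equation. Condition $(\mathbf{S})$ is preserved in both directions, with the same $k$ and another $c$. So we may assume $(0,0)\in A$. If moreover $(\mathbf{S})$ holds, we may subtract an affine function from $\varphi$ and enlarge $c$ to get $\varphi\geq\varphi(0)=0$. When $(0,0)\in A$ and $c=0$, we already have $0\in\partial\varphi(0)$, and $c$ need not be changed.
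\end{remark}

\subsection{Existence under condition $(\mathbf{S})$}

\begin{proposition}
\label{exist}Let $(\mathbf{S}_{k,c})$ hold with the function $\varphi$. Then:

\begin{itemize}
\item[$(a)$] $Dom(A)=Dom(\partial\varphi)$, and every regular $\xi$ satisfies $\E\varphi(\xi)<\infty$.

\item[$(b)$] Under $(\mathbf{H}_{F})$, Eq.(\ref{bsde}) has a unique solution for every $\xi\in L^{2}(\F_{T};\HH)$ with $\E\varphi(\xi)<\infty$.

\item[$(c)$] If $c=0$, $(0,0)\in A$, $\xi=0$ and $F=f$, then $(1-k^{2})\Vert H\Vert^{2}\leq\Vert f\Vert^{2}$.
\end{itemize}
\end{proposition}

\begin{proof}
By Remark \ref{norm} we assume $(0,0)\in A$ and $\varphi\geq\varphi(0)=0$. We first show that
\begin{equation}
|\nabla\varphi_{\varepsilon}(y)-A_{\varepsilon}y|\leq k|A_{\varepsilon}y|+c(1+|y|),\quad\forall\,y\in\HH,\ \varepsilon>0. \label{yos}
\end{equation}
Put $a=A_{\varepsilon}y$, $x=J_{\varepsilon}y=y-\varepsilon a$ and $p=\nabla\varphi_{\varepsilon}(y)$, so that $p\in\partial\varphi(y-\varepsilon p)$. Choose $q\in\partial\varphi(x)$ with $|q-a|\leq k|a|+c(1+|x|)$. The monotonicity of $\partial\varphi$ gives $\ip{a-p}{p-q}\geq0$, that is, $|a-p|^{2}\leq\ip{a-p}{a-q}$. Thus $|a-p|\leq|a-q|$. Since $|x|\leq|y|$, (\ref{yos}) follows.

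$(a)$ The inclusion $Dom(A)\subset Dom(\partial\varphi)$ is part of the hypothesis. If $y\in Dom(\partial\varphi)$, then (\ref{yos}) shows that $A_{\varepsilon}y$ is bounded, so $y\in Dom(A)$. For $(y,a)\in A$ and $p$ as in $(\mathbf{S}_{k,c})$ we have
\[
\varphi(y)\leq\ip{p}{y}\leq\big[2|a|+c(1+|y|)\big]|y|,
\]
which proves the second assertion.

$(b)$ Let $(Y^{\varepsilon},Z^{\varepsilon})$ solve the equation with $A_{\varepsilon}$ in place of $A$. The coefficients are Lipschitz, so it exists by the fixed point argument of Pardoux \& Peng \cite{PP}. Denote
\[
H^{\varepsilon}=A_{\varepsilon}Y^{\varepsilon},\qquad p^{\varepsilon}=\nabla\varphi_{\varepsilon}(Y^{\varepsilon}),\qquad F^{\varepsilon}=F(\cdot,Y^{\varepsilon},Z^{\varepsilon}).
\]
Since $\ip{Y^{\varepsilon}}{H^{\varepsilon}}\geq0$, the identity (\ref{energy}) and Gronwall's lemma bound $\Vert Y^{\varepsilon}\Vert$ and $\Vert Z^{\varepsilon}\Vert$, and hence $\Vert F^{\varepsilon}\Vert$, independently of $\varepsilon$.

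For $s<t$, convexity gives
\[
\E\varphi_{\varepsilon}(Y_{t}^{\varepsilon})-\E\varphi_{\varepsilon}(Y_{s}^{\varepsilon})\geq\E\ip{p_{s}^{\varepsilon}}{Y_{t}^{\varepsilon}-Y_{s}^{\varepsilon}}=\E\int_{s}^{t}\ip{p_{s}^{\varepsilon}}{H_{u}^{\varepsilon}-F_{u}^{\varepsilon}}du.
\]
We sum over a partition of $[0,T]$ and let the mesh tend to zero. As $p^{\varepsilon}\in S^{2}[0,T]$ and $0\leq\varphi_{\varepsilon}\leq\varphi$, we obtain $\dip{p^{\varepsilon}}{H^{\varepsilon}-F^{\varepsilon}}\leq\E\varphi(\xi)$. The identity
\begin{equation}
2\ip{p}{a-f}=|a|^{2}-|p-a|^{2}-|f|^{2}+|p-f|^{2} \label{alg}
\end{equation}
and (\ref{yos}) now yield
\begin{equation}
\Vert H^{\varepsilon}\Vert^{2}\leq2\E\varphi(\xi)+\Vert F^{\varepsilon}\Vert^{2}+\big[k\Vert H^{\varepsilon}\Vert+c(\sqrt{T}+\Vert Y^{\varepsilon}\Vert)\big]^{2}. \label{bound}
\end{equation}
Since $k<1$, the family $H^{\varepsilon}$ is bounded in $\Lambda^{2}(0,T)$.

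From $H^{\varepsilon}\in A(Y^{\varepsilon}-\varepsilon H^{\varepsilon})$ we get
\[
\ip{Y^{\varepsilon}-Y^{\delta}}{H^{\varepsilon}-H^{\delta}}\geq-(\varepsilon+\delta)|H^{\varepsilon}||H^{\delta}|.
\]
So (\ref{energy}) and Gronwall's lemma give $\Vert Y^{\varepsilon}-Y^{\delta}\Vert^{2}+\Vert Z^{\varepsilon}-Z^{\delta}\Vert^{2}\leq C(\varepsilon+\delta)$. Let $(Y,Z)$ be the limit as $\varepsilon\to0$ and let $H$ be a weak limit point of $H^{\varepsilon}$. The linear map defined by (\ref{lin}) is weakly continuous, so $(Y,Z)$ is the pair with terminal value $\xi$ and drift $H-F(\cdot,Y,Z)$. Moreover $Y^{\varepsilon}-\varepsilon H^{\varepsilon}\to Y$ strongly, hence $(Y,H)\in\mathcal{A}$.

$(c)$ In this case (\ref{bound}) reads $(1-k^{2})\Vert H^{\varepsilon}\Vert^{2}\leq\Vert f\Vert^{2}$, which passes to the weak limit.
\end{proof}

\subsection{Markov chains on the graph of the operator}

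We first show that existence alone implies an estimate. The partition used in the proof comes from Krasnosel'skii's treatment of superposition operators \cite{Kr}.

\begin{lemma}
\label{baire}Suppose that the sources $f\in\Lambda^{2}(0,T)$ for which Eq.(\ref{bsde}) with $\xi=0$ has a solution form a set of second category. Then there are $r\in\,]0,T[$ and $C\geq1$ such that, for every $f\in\Lambda^{2}(r,T)$, the equation with $\xi=0$ has a solution on $[r,T]$ and
\[
\Vert H\Vert_{r,T}^{2}\leq C\big(1+\Vert f\Vert_{r,T}^{2}\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal{S}_{m}$ be the set of sources that admit a solution with $\Vert H\Vert\leq m$. This set is closed. Indeed, if $f^{n}\in\mathcal{S}_{m}$ converges to $f$, then $Y^{n}$ converges in $\Lambda^{2}(0,T)$ by (\ref{stab}), a subsequence of $H^{n}$ converges weakly, and we pass to the limit as in the previous proof.

Hence some $\mathcal{S}_{m}$ contains a closed ball, with center $f^{0}$ and radius $2\rho>0$. Choose $r\in\,]0,T[$ with $\Vert f^{0}\Vert_{r,T}\leq\rho$. If $\Vert f\Vert_{r,T}\leq\rho$, then the source equal to $f^{0}$ on $[0,r[$ and to $f$ on $[r,T]$ lies in this ball. So $f$ admits a solution on $[r,T]$ with $\Vert H\Vert_{r,T}\leq m$.

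Let now $f\in\Lambda^{2}(r,T)$ be arbitrary. Since $r>0$, the restriction of $\mathbb{P}$ to $\F_{r}$ has no atoms, and neither has the finite measure $E\mapsto\Vert\mathbf{1}_{E}f\Vert_{r,T}^{2}$ on $\F_{r}$. We split $\Omega$ into $N\leq1+\Vert f\Vert_{r,T}^{2}/\rho^{2}$ sets $E_{j}\in\F_{r}$ with $\Vert\mathbf{1}_{E_{j}}f\Vert_{r,T}\leq\rho$. Let $(Y^{j},Z^{j},H^{j})$ be the solution on $[r,T]$ with source $\mathbf{1}_{E_{j}}f$. Then $\sum_{j}\mathbf{1}_{E_{j}}(Y^{j},Z^{j},H^{j})$ is a solution with source $f$, and $\Vert H\Vert_{r,T}^{2}\leq Nm^{2}$.
\end{proof}

The next result transfers such an estimate to processes that jump between points of the graph.

\begin{proposition}
\label{markov}Let $(0,0)\in A$ and $0<r<s<s+\delta\leq T$. Suppose that, for every $f\in\Lambda^{2}(r,T)$, Eq.(\ref{bsde}) with $\xi=0$ has a solution on $[r,T]$ and
\begin{equation}
\Vert H\Vert_{r,T}^{2}\leq C_{1}\Vert f\Vert_{r,T}^{2}+C_{0}. \label{apriori}
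\end{equation}
Then, for all $(y_{1},a_{1}),\ldots,(y_{n},a_{n})\in A$ and every stationary pair $(Q,\pi)$,
\begin{equation}
\sum_{i}\pi_{i}|a_{i}|^{2}\leq C_{1}\sum_{i}\pi_{i}|a_{i}-(Qy)_{i}|^{2}+\frac{1}{s-r}\Big[C_{0}+\frac{4C_{1}}{\delta}\sum_{i}\pi_{i}|y_{i}+\delta a_{i}|^{2}\Big]. \label{test}
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1. The chain.} Let $h=(s-r)/N$ and $t_{m}=r+mh$, with $N$ so large that $I+hQ$ is a stochastic matrix. All bounds below are uniform in $N$. Let $X_{0}$ be a function of $\beta_{r}$ with law $\pi$. Define $X_{m+1}$ as a function of $X_{m}$ and $\beta_{t_{m+1}}-\beta_{t_{m}}$ in such a way that
\[
\mathbb{P}(X_{m+1}=j\,|\,\F_{t_{m}})=(I+hQ)_{X_{m}j}.
\]
Every $X_{m}$ has law $\pi$, and $\mathbb{P}(X_{m+1}\neq X_{m})=O(h)$.

With a vector $x\in\HH^{n}$ we associate two processes, given for $t_{m}\leq t<t_{m+1}$ by
\[
\bar{x}_{t}=x_{X_{m}},\qquad\hat{x}_{t}=\E\big[x_{X_{m+1}}\,|\,\F_{t}\big]-(t_{m+1}-t)(Qx)_{X_{m}}.
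\]
We have $\hat{x}_{t_{m}}=x_{X_{m}}$, and $\hat{x}_{t}\to x_{X_{m+1}}$ as $t\uparrow t_{m+1}$. Thus $\hat{x}$ is the continuous process on $[r,s]$ with terminal value $x_{X_{N}}$ and drift $\overline{Qx}$. Both are bounded, so $\hat{x}$ and its $Z$-component are bounded in $S^{2}[r,s]$ and $\Lambda^{2}(r,s)$ respectively. Also
\begin{equation}
\E|\hat{x}_{t}-\bar{x}_{t}|^{2}\leq2\E|x_{X_{m+1}}-x_{X_{m}}|^{2}+O(h^{2})=O(h). \label{close}
\end{equation}

\textit{Step 2. The source.} For $t\in[s,T]$ let
\[
\zeta_{t}=\Big(1-\frac{t-s}{\delta}\Big)^{+}(y_{X_{N}}+\delta a_{X_{N}}).
\]
The curve $t\mapsto J_{\delta}\zeta_{t}$ is $\F_{s}$-measurable and Lipschitz with constant $|\zeta_{s}|/\delta$. It starts at $y_{X_{N}}$ and vanishes on $[s+\delta,T]$. We define
\[
f=\bar{a}-\overline{Qy}\quad\text{on }[r,s[,\qquad f_{t}=A_{\delta}\zeta_{t}-\frac{d}{dt}J_{\delta}\zeta_{t}\quad\text{on }[s,T].
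\]
For a.e.\ $t\geq s$ we have $|f_{t}|\leq2\delta^{-1}|\zeta_{s}|\mathbf{1}_{t\leq s+\delta}$. Therefore
\begin{equation}
\Vert f\Vert_{r,T}^{2}\leq(s-r)\sum_{i}\pi_{i}|a_{i}-(Qy)_{i}|^{2}+\frac{4}{\delta}\sum_{i}\pi_{i}|y_{i}+\delta a_{i}|^{2}. \label{source}
\end{equation}
Let $(Y,Z,H)$ be the solution on $[r,T]$ with this source and $\xi=0$. By (\ref{apriori}) and (\ref{source}), $\Vert H\Vert_{r,T}$ is bounded. By uniqueness, the solution equals $(J_{\delta}\zeta,0,A_{\delta}\zeta)$ on $[s,T]$. In particular $Y_{s}=y_{X_{N}}$.

\textit{Step 3. The solution follows the chain.} On $[r,s]$ the process $D=Y-\hat{y}$ has terminal value $0$ and drift $H-\bar{a}$. Let $Z^{D}$ be its $Z$-component. Since $(\bar{y},\bar{a})$ takes values in $A$, we have $\ip{Y-\bar{y}}{H-\bar{a}}\geq0$. By (\ref{energy}) and (\ref{close}), uniformly in $t\in[r,s]$,
\begin{align*}
\E|D_{t}|^{2}+\Vert Z^{D}\Vert_{t,s}^{2}  &  =-2\E\int_{t}^{s}\ip{D_{u}}{H_{u}-\bar{a}_{u}}du\\
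&  \leq2\E\int_{t}^{s}\ip{\hat{y}_{u}-\bar{y}_{u}}{H_{u}-\bar{a}_{u}}du=O(\sqrt{h}).
\end{align*}
We now apply (\ref{energy}) on $[r,s]$ to $D$ and $\hat{a}$. Denoting by $Z^{a}$ the $Z$-component of $\hat{a}$, we get
\[
\E\int_{r}^{s}\ip{H_{u}-\bar{a}_{u}}{\hat{a}_{u}}du=-\E\ip{D_{r}}{\hat{a}_{r}}-\E\int_{r}^{s}\big[\ip{Z_{u}^{D}}{Z_{u}^{a}}+\ip{D_{u}}{(\overline{Qa})_{u}}\big]du.
\]
The right side tends to zero as $N\to\infty$. By (\ref{close}), the left side still tends to zero when $\hat{a}$ is replaced by $\bar{a}$. Consequently
\[
\Vert H\Vert_{r,s}^{2}\geq\Vert\bar{a}\Vert_{r,s}^{2}+2\E\int_{r}^{s}\ip{H_{u}-\bar{a}_{u}}{\bar{a}_{u}}du=(s-r)\sum_{i}\pi_{i}|a_{i}|^{2}+o(1).
\]
Together with (\ref{apriori}) and (\ref{source}), this gives (\ref{test}) in the limit.
\end{proof}

\subsection{The main results}

\begin{theorem}
\label{main}For a maximal monotone operator $A$ on $\HH$, the following assertions are equivalent:

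\begin{itemize}
\item[$(a)$] For every $T>0$, every $F$ satisfying $(\mathbf{H}_{F})$ and every regular $\xi$, Eq.(\ref{bsde}) has a solution.

\item[$(b)$] For some $T>0$ and some $y_{0}\in Dom(A)$, the sources for which Eq.(\ref{bsde}) with $\xi=y_{0}$ has a solution form a set of second category in $\Lambda^{2}(0,T)$.

\item[$(c)$] $A$ satisfies $(\mathbf{D}_{k,c})$ for some $k<1$ and $c\geq0$.

\item[$(d)$] $A$ satisfies $(\mathbf{S}_{k,c})$ for some $k<1$ and $c\geq0$.
\end{itemize}

\noindent In this case the solution is unique, and it exists for every $\xi\in L^{2}(\F_{T};\HH)$ with $\E\varphi(\xi)<\infty$, where $\varphi$ is any function as in $(d)$.
\end{theorem}

\begin{proof}
Propositions \ref{finite} and \ref{exist} give $(c)\Leftrightarrow(d)\Rightarrow(a)$ and the last assertion. Baire's theorem gives $(a)\Rightarrow(b)$.

Assume $(b)$. By Remark \ref{norm} we may take $y_{0}=0$ and $(0,0)\in A$, since this only translates the set of sources. Let $r$ and $C$ be given by Lemma \ref{baire}. We apply Proposition \ref{markov} with
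\[
C_{0}=C_{1}=C,\qquad s=\frac{r+T}{2},\qquad\delta=\frac{s-r}{16C}.
\]
Since $|y_{i}+\delta a_{i}|^{2}\leq2|y_{i}|^{2}+2\delta^{2}|a_{i}|^{2}$, the last term of (\ref{test}) is at most
\[
\frac{1}{2}\sum_{i}\pi_{i}|a_{i}|^{2}+C^{\prime}\sum_{i}\pi_{i}(1+|y_{i}|)^{2},
\]
where $C^{\prime}$ depends only on $C$ and $T-r$. Hence $(\mathbf{M}_{k,c})$ holds with $1-k^{2}=1/(2C)$ and $c^{2}=C^{\prime}/C$. Proposition \ref{finite} now gives $(d)$.
\end{proof}

\begin{theorem}
\label{sharp}Let $A$ be maximal monotone, $(0,0)\in A$ and $0\leq k<1$. Then $(\mathbf{S}_{k,0})$, $(\mathbf{D}_{k,0})$ and $(\mathbf{M}_{k,0})$ are each equivalent to the following property: for every $T>0$ and every $f\in\Lambda^{2}(0,T)$, Eq.(\ref{bsde}) with $\xi=0$ and $F=f$ has a solution, and
\[
\Vert H\Vert\leq\frac{1}{\sqrt{1-k^{2}}}\,\Vert f\Vert.
\]
In particular, this holds with constant $1$ if and only if $A$ is a subdifferential.
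\end{theorem}

\begin{proof}
By Propositions \ref{finite} and \ref{exist}, it is enough to deduce $(\mathbf{M}_{k,0})$ from the stated property. Let $T>2$. Extending sources by zero on $[0,1[$, we see that (\ref{apriori}) holds with $r=1$, $C_{0}=0$ and $C_{1}=(1-k^{2})^{-1}$. We take $\delta=1$ and $s=T-1$ in (\ref{test}) and let $T\to\infty$. For the last assertion, $(\mathbf{S}_{0,0})$ means $A\subset\partial\varphi$, and $A$ is maximal.
\end{proof}

The same condition settles a question on sums of monotone operators. Let $(\mathsf{P}_{t})$ be a semigroup of Markov kernels with an invariant probability $\mu$, strongly continuous on $L^{2}(\mu)$. It acts on $L^{2}(\mu;\HH)$ as a strongly continuous contraction semigroup. We call the generator $\mathcal{L}$ of the latter a \emph{Markov generator}. For subdifferentials, the maximality stated below is classical (see \cite[Chapter IV]{B}).

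\begin{corollary}
A maximal monotone operator $A$ satisfies $(\mathbf{S})$ if and only if $\mathcal{A}-\mathcal{L}$ is maximal monotone on $L^{2}(\mu;\HH)$ for every Markov generator $\mathcal{L}$.
\end{corollary}

\begin{proof}
Since $\mathcal{L}$ vanishes on constants, we may normalize as in Remark \ref{norm}. Assume $(\mathbf{S})$. For $f\in L^{2}(\mu;\HH)$, let $u_{\varepsilon}$ solve $u_{\varepsilon}-\mathcal{L}u_{\varepsilon}+A_{\varepsilon}u_{\varepsilon}=f$. Its norm is at most that of $f$. By convexity, Jensen's inequality and the invariance of $\mu$,
\[
\int\ip{\nabla\varphi_{\varepsilon}(u_{\varepsilon})}{\mathsf{P}_{t}u_{\varepsilon}-u_{\varepsilon}}d\mu\leq\int\big[\varphi_{\varepsilon}(\mathsf{P}_{t}u_{\varepsilon})-\varphi_{\varepsilon}(u_{\varepsilon})\big]d\mu\leq0.
\]
Dividing by $t\to0$ gives $\int\ip{\nabla\varphi_{\varepsilon}(u_{\varepsilon})}{A_{\varepsilon}u_{\varepsilon}-(f-u_{\varepsilon})}d\mu\leq0$. By (\ref{alg}) and (\ref{yos}), $A_{\varepsilon}u_{\varepsilon}$ is bounded in $L^{2}(\mu;\HH)$. By the criterion of Br\'{e}zis, Crandall \& Pazy \cite{BCP}, this boundedness implies that $f$ is in the range of $I+\mathcal{A}-\mathcal{L}$. So the sum is maximal.

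If $(\mathbf{S})$ fails, then $(\mathbf{M}_{k,1})$ fails for every $k<1$. So for each $m\geq1$ there are finitely many points of $A$ and a stationary pair such that
\[
\sum_{i}\pi_{i}|a_{i}|^{2}>m^{2}b_{m},\qquad b_{m}:=\sum_{i}\pi_{i}\big[|a_{i}-(Qy)_{i}|^{2}+(1+|y_{i}|)^{2}\big]\geq1.
\]
Take the disjoint union of these finite chains, and give the $m$-th one a mass proportional to $1/(m^{2}b_{m})$. The function $f$ equal to $y+a-Qy$ on each chain lies in $L^{2}(\mu;\HH)$, while $a$ does not. If $u+u^{\ast}-\mathcal{L}u=f$ with $(u,u^{\ast})\in\mathcal{A}$, then monotonicity on each chain forces $u=y$, hence $u^{\ast}=a$, $\mu$-a.e. This is impossible, so the sum is not maximal.
\end{proof}

\begin{remark}
\label{examples}Condition $(\mathbf{S})$ holds for many operators that are not subdifferentials.

\begin{itemize}
\item[$(a)$] Let $A=\partial\psi+A_{1}$ be maximal monotone, with $|A_{1}y|\leq k_{0}|p|+c_{0}(1+|y|)$ for all $(y,p)\in\partial\psi$ and $k_{0}<1$. For $k_{0}<k<1$, the identity
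\[
|(1-k^{2})p-a|^{2}-k^{2}|a|^{2}=(1-k^{2})\big(|a-p|^{2}-k^{2}|p|^{2}\big)
\]
gives $(\mathbf{S})$ with $\varphi=(1-k^{2})\psi$.

\item[$(b)$] On $L^{2}(\mathbb{T}^{d})$ let $Ay=-\operatorname{div}b(\nabla y)$, with domain $W^{2,2}(\mathbb{T}^{d})$. Here $b\in C^{1}(\R^{d};\R^{d})$ satisfies $|Db\,z|\leq\ell|z|$ and $\ip{Db\,z}{z}\geq m|z|^{2}$ with $m>0$, and need not be a gradient. Integration by parts gives $\ip{Ay}{-\Delta y}\geq m|\Delta y|^{2}$, and $|Ay|\leq\sqrt{d}\,\ell|\Delta y|$. So $(\mathbf{S}_{k,0})$ holds with $\varphi(y)=\frac{m}{2}\int|\nabla y|^{2}$ and $k^{2}=1-m^{2}/(d\ell^{2})$.

\item[$(c)$] A single-valued linear maximal monotone operator satisfies $(\mathbf{S})$ if and only if $e^{-tA}$ is analytic. In the analytic case, de Simon's theorem \cite{dS} shows that $y_{t}=\int_{t}^{T}e^{-(s-t)A}f_{s}ds$ has $Ay\in L^{2}(\Omega\times\,]0,T[\,;\HH)$, and $Y_{t}=\E[y_{t}|\F_{t}]$ is a solution with $\xi=0$. Conversely, taking expectations of solutions gives deterministic maximal $L^{2}$-regularity, which implies analyticity (Dore \cite{D}).
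\end{itemize}

\noindent By $(c)$, an unbounded skew-adjoint operator does not satisfy $(\mathbf{S})$. Yet for $F=0$ and regular $\xi$ its equation has the solution $e^{-(T-t)A}\E[\xi|\F_{t}]$. Thus the source cannot be omitted from Theorem \ref{main}.
\end{remark}

\section{Equations without solutions}

\subsection{Cyclic monotonicity of finite order}

We now return to the equation with $F=0$. Fix $n\geq2$, let
\[
\kappa=\frac{1}{2n},\qquad g(v)=\kappa(1-|v|)^{+},
\]
and define an operator on $\R^{2}$ by its graph
\[
A^{(n)}=\big\{\big((u,v),(-w,v)\big):\ u\geq0,\ w\geq0,\ uw=g(v)^{2}\big\}.
\]
The points $(0,v)$ with $|v|\geq1$ belong to its domain, while the origin does not.

\begin{proposition}
\label{planar}The operator $A^{(n)}$ has the following two properties.

\begin{itemize}
\item[$(a)$] It is $n$-cyclically monotone and maximal monotone.

\item[$(b)$] For every constant $\xi\in Dom(A^{(n)})$ and every deterministic source $f\in L^{2}(0,T;\R^{2})$, Eq.(\ref{bsde}) has a solution.
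\end{itemize}
\end{proposition}

\begin{proof}
$(a)$ Take $n$ points of the graph, indexed cyclically. Put $g_{i}=g(v_{i})$, $\Gamma=(g_{1}\cdots g_{n})^{1/n}$ and $\Sigma=\sum_{i}(v_{i+1}-v_{i})^{2}$. The inequality of arithmetic and geometric means gives $\sum_{i}w_{i}u_{i+1}\geq n\Gamma^{2}$. Hence the cyclic sum satisfies
\[
\sum_{i}\big[w_{i}(u_{i}-u_{i+1})+v_{i}(v_{i+1}-v_{i})\big]\leq\sum_{i}g_{i}^{2}-n\Gamma^{2}-\frac{\Sigma}{2}.
\]
Let $d=\max g_{i}-\min g_{i}$. We claim that $\sum_{i}g_{i}^{2}-n\Gamma^{2}\leq5nd^{2}$. If $\min g_{i}\leq\frac{1}{2}\max g_{i}$, then $g_{i}\leq2d$ and the claim is clear. Otherwise the numbers $x_{i}=g_{i}/\Gamma$ satisfy $x_{i}\geq\frac{1}{2}$ and $\sum_{i}\log x_{i}=0$. By Taylor's formula, $x^{2}-1-2\log x\leq5(x-1)^{2}$ for $x\geq\frac{1}{2}$. So
\[
\sum_{i}g_{i}^{2}-n\Gamma^{2}=\Gamma^{2}\sum_{i}(x_{i}^{2}-1-2\log x_{i})\leq5\sum_{i}(g_{i}-\Gamma)^{2}\leq5nd^{2}.
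\]
On the other hand $2d\leq\sum_{i}|g_{i+1}-g_{i}|\leq\kappa\sqrt{n\Sigma}$. Thus $5nd^{2}\leq\frac{5}{16}\Sigma$, and the cyclic sum is nonpositive. In particular $A^{(n)}$ is monotone.

For every $(z_{1},z_{2})\in\R^{2}$, the system $2v=z_{2}$, $u-w=z_{1}$, $uw=g(v)^{2}$ has a solution with $u,w\geq0$. So $I+A^{(n)}$ is onto, and $A^{(n)}$ is maximal.

$(b)$ Let $\xi=(u_{0},v_{0})$ and reverse time. The second component solves $v^{\prime}+v=f_{2}$, so $\gamma=g(v)$ belongs to $W^{1,2}(0,T)$. We need $u\geq0$ and $0\leq w\in L^{2}(0,T)$ with
\begin{equation}
u^{\prime}=w+f_{1},\qquad uw=\gamma^{2},\qquad u(0)=u_{0}. \label{ode}
\end{equation}
For $0<\varepsilon\leq1$ let $\gamma_{\varepsilon}=\gamma+\varepsilon$. Consider the maximal positive solution of
\[
u_{\varepsilon}^{\prime}=w_{\varepsilon}+f_{1},\qquad w_{\varepsilon}=\gamma_{\varepsilon}^{2}/u_{\varepsilon},\qquad u_{\varepsilon}(0)=u_{0}+\varepsilon,
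\]
and the function $W=\gamma_{\varepsilon}^{2}\log^{+}(\gamma_{\varepsilon}/u_{\varepsilon})$. The value $W(0)$ is bounded in $\varepsilon$, because $u_{0}=0$ implies $\gamma(0)=0$. Almost everywhere on $\{u_{\varepsilon}<\gamma_{\varepsilon}\}$,
\[
W^{\prime}=\gamma^{\prime}\gamma_{\varepsilon}\Big(2\log\frac{\gamma_{\varepsilon}}{u_{\varepsilon}}+1\Big)-w_{\varepsilon}(w_{\varepsilon}+f_{1})\leq w_{\varepsilon}\big(2|\gamma^{\prime}|+|f_{1}|\big)-w_{\varepsilon}^{2}.
\]
On the complement, $W^{\prime}=0$ a.e.\ and $w_{\varepsilon}\leq\gamma_{\varepsilon}$. In both cases
\[
2W^{\prime}+w_{\varepsilon}^{2}\leq\big(2|\gamma^{\prime}|+|f_{1}|\big)^{2}+\gamma_{\varepsilon}^{2}.
\]
So $W$ and $\int w_{\varepsilon}^{2}dt$ are bounded, uniformly in $\varepsilon$. For fixed $\varepsilon$ this keeps $u_{\varepsilon}$ bounded and away from zero, and the solution exists on $[0,T]$. Along a sequence $\varepsilon\to0$, $w_{\varepsilon}$ converges weakly in $L^{2}$ and $u_{\varepsilon}$ converges uniformly. The limits satisfy (\ref{ode}).
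\end{proof}

By a \emph{pathwise solution} we mean a triple $(Y,Z,H)$ that satisfies the equation and the inclusion, with $Y\in S^{2}[0,T]$, but where the progressively measurable processes $Z$ and $H$ are only required to satisfy $\int_{0}^{T}(|Z_{t}|^{2}+|H_{t}|)dt<\infty$ a.s.

\begin{lemma}
\label{lower}Let $0<\sigma\leq T$ and let $\eta$ be an $\F_{\sigma}$-measurable random variable with values in $\{-1,1\}$. Let $(Y,Z,H)$ be a pathwise solution for $A^{(n)}$, $F=0$ and $\xi=(0,e^{T}\eta)$. Then, for a.e.\ $t<\sigma$,
\[
|H_{t}|^{2}\geq\frac{\kappa^{2}}{2(\sigma-t)}\quad\text{a.s.\ on the event }\{\E[\eta|\F_{t}]=0\}.
\]
\end{lemma}

\begin{proof}
Write $Y=(U,V)$ and $H=(-w,V)$. The process $e^{-t}V_{t}$ is a local martingale in $S^{2}[0,T]$, so $V_{t}=e^{t}\E[\eta|\F_{t}]$. In particular $g(V_{t})=0$ for $t\geq\sigma$.

Since $Uw=g(V)^{2}$, It\^{o}'s formula shows that $U_{t}^{2}+2\int_{0}^{t}g(V_{s})^{2}ds$ is a local submartingale. It is dominated by an integrable random variable, so it is a submartingale. As $U_{T}=0$, we get $U_{t}^{2}\leq2\kappa^{2}(\sigma-t)$ for $t<\sigma$. Where $V_{t}=0$ we have $U_{t}w_{t}=\kappa^{2}$, and the estimate follows.
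\end{proof}

\begin{theorem}
\label{counter}Let $n\geq2$, $T>0$ and $F=0$.

\begin{itemize}
\item[$(a)$] There is a terminal value $\xi$ taking only two values, both in $Dom(A^{(n)})$, for which Eq.(\ref{bsde}) with $A=A^{(n)}$ has no solution. Thus the Fitzpatrick functional $\hat{J}$ has no zero.

\item[$(b)$] On an infinite dimensional separable Hilbert space there are a maximal monotone, $n$-cyclically monotone operator $A$ and a bounded terminal value with $\xi\in A(\xi)$ a.s., for which Eq.(\ref{bsde}) has no pathwise solution.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ Take a partition $(E_{m})_{m\geq1}$ of $\Omega$ into sets of $\F_{T/2}$ with $\mathbb{P}(E_{m})=2^{-m}$, and let $s_{m}=T-\frac{T}{2}\exp(-2^{m})$. Put $\xi=(0,e^{T}\eta)$, where
\[
\eta=\operatorname{sign}(\beta_{T}-\beta_{s_{m}})\quad\text{on }E_{m}.
\]
For $T/2\leq t\leq s_{m}$ we have $\E[\eta|\F_{t}]=0$ on $E_{m}$. By Lemma \ref{lower} with $\sigma=T$, a solution would satisfy
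\[
\Vert H\Vert^{2}\geq\sum_{m\geq1}2^{-m}\int_{T/2}^{s_{m}}\frac{\kappa^{2}\,dt}{2(T-t)}=\sum_{m\geq1}\frac{\kappa^{2}}{2}=\infty.
\]

$(b)$ Let $N_{j}=2^{2^{j}}$. On the set of pairs $(j,l)$ with $j\geq1$ and $1\leq l\leq N_{j}$, consider the probability $\nu$ that gives mass $2^{-j}/N_{j}$ to $(j,l)$. Let $A$ be the realization of $A^{(n)}$ on $\HH=L^{2}(\nu;\R^{2})$. It is maximal monotone and $n$-cyclically monotone. Define
\[
\xi(j,l)=\big(0,\ e^{T}\operatorname{sign}(\beta_{lT/N_{j}}-\beta_{(l-1)T/N_{j}})\big).
\]
Then $|\xi|=e^{T}$ and $\xi\in A(\xi)$ a.s.

Each coordinate of a pathwise solution is a pathwise solution for $A^{(n)}$, and Lemma \ref{lower} applies to it with $\sigma=lT/N_{j}$. Hence, for a.e.\ $t<T$, almost surely,
\[
|H_{t}|^{2}\geq\frac{\kappa^{2}}{2}\sum_{j\geq1}2^{-j}\Bigg[\frac{1}{N_{j}}\sum_{l:\,(l-1)T/N_{j}\geq t}\frac{1}{lT/N_{j}-t}\Bigg].
\]
For large $j$ the bracket is at least
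\[
\frac{1}{T}\int_{t+2T/N_{j}}^{T}\frac{ds}{s-t}=\frac{1}{T}\log\frac{N_{j}(T-t)}{2T}.
\]
Since $\log N_{j}=2^{j}\log2$, the series diverges. This contradicts $H_{t}\in\HH$.
\end{proof}

\begin{remark}
By Theorems \ref{main} and \ref{counter}, $A^{(n)}$ does not satisfy $(\mathbf{S})$. For a constant terminal value in its domain, every deterministic source in $L^{2}$ admits a solution (Proposition \ref{planar}), while a generic adapted source admits none. So deterministic solvability does not produce a convex potential, and the noise is essential in Theorem \ref{main}.
\end{remark}

\subsection{Nonsymmetric variational inequalities}

Let $\VV$ be a Hilbert space, densely and continuously embedded in $\HH$. Let $\mathfrak{a}$ be a continuous coercive bilinear form on $\VV$ and let $\mathbb{K}\subset\VV$ be nonempty, closed and convex. The operator
\[
A_{\mathfrak{a},\mathbb{K}}=\big\{(y,a)\in\mathbb{K}\times\HH:\ \mathfrak{a}(y,z-y)\geq\ip{a}{z-y},\ \forall z\in\mathbb{K}\big\}
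\]
is maximal monotone by the theorem of Lions \& Stampacchia \cite{LS}. It satisfies $(\mathbf{S})$ if $\mathfrak{a}$ is symmetric, being then a subdifferential. It also satisfies $(\mathbf{S})$ if $\mathbb{K}=\VV$, by Remark \ref{examples}$(c)$.

We recall some known results on the linear operator $L$ associated with a continuous coercive sesquilinear form with domain $\VV_{1}\subset\HH_{1}$. The semigroup $e^{-tL}$ is analytic on $\HH_{1}$ and strongly continuous on $\VV_{1}$ (Tanabe \cite{T}). By Lions \cite{L}, $Dom(L^{1/2})$ is the interpolation space of order $1/2$ between $\HH_{1}$ and $Dom(L)$, that is, the set of $x$ with $\int_{0}^{1}|Le^{-tL}x|^{2}dt<\infty$. If $Dom(L^{1/2})$ and $Dom(L^{\ast1/2})$ both contain $\VV_{1}$, then both are equal to $\VV_{1}$ (Lions \cite{L}, Kato \cite{K}). McIntosh \cite{M} constructed a form for which these two domains differ. Passing to the adjoint if necessary, and taking real parts, we obtain a real continuous coercive form $\mathfrak{a}_{1}$ and a point $x$ with
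\begin{equation}
x\in\VV_{1},\qquad\int_{0}^{1}|Le^{-tL}x|^{2}dt=\infty. \label{kato}
\end{equation}

\begin{theorem}
\label{vi}There are a continuous coercive form $\mathfrak{a}$ and an intersection $\mathbb{K}$ of two closed half-spaces of its domain for which $A_{\mathfrak{a},\mathbb{K}}$ has none of the properties in Theorem \ref{main}.
\end{theorem}

\begin{proof}
Let $\mathfrak{a}_{1}$ and $x$ be as in (\ref{kato}). Put $u(t)=e^{-tL}x$ and
\[
M=1+\sup_{0\leq t\leq1}|\mathfrak{a}_{1}(x,u(t)-x)|<\infty.
\]
On $\VV=\VV_{1}\times\R\subset\HH=\HH_{1}\times\R$ define
\begin{gather*}
\mathfrak{a}\big((z,s),(z^{\prime},s^{\prime})\big)=\mathfrak{a}_{1}(z,z^{\prime})+ss^{\prime},\\
\mathbb{K}=\big\{(z,s)\in\VV:\ \mathfrak{a}_{1}(x,z-x)\geq M(|s|-1)\big\},
\end{gather*}
and write $A=A_{\mathfrak{a},\mathbb{K}}$. For $(z,s)\in\mathbb{K}$,
\[
\mathfrak{a}\big((x,\pm1),(z-x,s\mp1)\big)\geq(M+1)(\pm s-1)=\pm(M+1)(s\mp1).
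\]
Hence $(0,\pm(M+1))\in A(x,\pm1)$.

Suppose that $(\mathbf{S})$ holds. Then $\varphi$ is finite at $(x,1)$ and $(x,-1)$, and by convexity at $(x,0)$. By Proposition \ref{exist}, the equation with $T=1$, $F=0$ and $\xi=(x,0)$ has a solution $(Y,Z,H)$.

On the other hand, the choice of $M$ ensures that $\tilde{Y}_{t}=(u(1-t),0)$ stays in $\mathbb{K}$. Together with $\tilde{Z}=0$ and $\tilde{H}_{t}=(Lu(1-t),0)$, it solves the equation on every interval $[0,t_{1}]$ with $t_{1}<1$. By (\ref{stab}),
\[
\E|Y_{t}-\tilde{Y}_{t}|^{2}\leq\E|Y_{t_{1}}-\tilde{Y}_{t_{1}}|^{2}\longrightarrow0\quad\text{as }t_{1}\uparrow1.
\]
Thus $Y=\tilde{Y}$ and $H=\tilde{H}$, which contradicts (\ref{kato}).
\end{proof}

\end{document}
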